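# A short proof of Solodov's convergence rate theorem for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Solodov's theorem on linear and sublinear convergence of iterative methods for variational inequalities. The theorem assumes sufficient decrease of a Lyapunov function (with one constant along the iterates), a lower bound on the step in terms of the natural residual, and a local Hölderian error bound. In our proof, one application of the error bound yields both convergence and a single recurrence. The sublinear estimate then follows from the value of one derivative, for all admissible exponents at once. Under the same assumptions, the argument replaces a factor smaller than 1/2 in the original estimate by any number smaller than 1. We show that this range cannot be enlarged within the framework, and bound the index from which the estimate holds.

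**Key words.** Variational inequality, error bound, rate of convergence, recurrence inequality

## 1. Introduction

Let $C\subset\Re^n$ be closed and convex, and let $F:\Re^n\to\Re^n$ be continuous. The variational inequality problem VIP$(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for every $y\in C$. Its solution set $S$ is taken to be nonempty.

Solodov [11] studied methods of the form

$$x^0\in D,\qquad x^{k+1}=T(x^k)=T_2(x^k;T_1(x^k)),\quad k=0,1,2,\dots, \tag{1}$$

where $D\supset C$ is closed, $T_1:D\to D$ and $T_2:D\times D\to D$. Progress is measured by a continuous function $f:D\to\Re_+$ that vanishes exactly on $S$, and by the natural residual

$$R(x)=\|x-P_C[x-F(x)]\|, \tag{2}$$

with $P_C$ the projection onto $C$. Three conditions are imposed, with exponents $\alpha\ge2$ and $\beta\ge1$.

*Sufficient decrease.* For each $M>0$ there is $c_1>0$ such that

$$f(x)-f(T(x))\ge c_1\|x-T_1(x)\|^\alpha\quad\text{for all }x\in D\text{ with }\|x\|\le M. \tag{3}$$

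*Step length.* There is $c_2>0$ such that

$$\|x-T_1(x)\|\ge c_2\min\{R(x),R(T(x))\}\quad\text{for all }x\in D. \tag{4}$$

*Error bound.* There are $c_3>0$, $\delta>0$ and a set $\Omega\supset\{y\in D\mid R(y)\le\delta\}$ such that

$$R(x)^{2/\beta}\ge c_3f(x)\quad\text{for all }x\in\Omega. \tag{5}$$

Throughout, we write

$$f_k=f(x^k),\qquad \gamma=\alpha\beta/2,\qquad p=\gamma-1,\qquad c=c_1c_2^\alpha c_3^\gamma .$$

The main result of [11], which builds on [8,12,7], assumes (3)–(5) and that either $c_1$ is independent of $M$ or the iterates are bounded. It states that $f_k\to0$, with an explicit linear rate if $\gamma=1$ and an explicit rate of order $k^{-1/p}$ if $\gamma>1$. Our purpose is to prove this theorem, constants included, more simply.

The original proof first obtains convergence by a subsequence argument. It then returns to (3)–(5) and derives two alternative recurrences. Solodov observes that both imply

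$$f_k-f_{k+1}\ge c f_{k+1}^\gamma, \tag{$*$}$$

and uses this to settle the linear case. For $\gamma>1$ he separates the alternatives and bounds $f_{k+1}/f_k$ from below. This gives an *explicit* recurrence, one with $f_k^\gamma$ on the right, which is then solved by a further chain of estimates.

Explicit recurrences are classically solved by telescoping $f_k^{-p}$; see Polyak [10, Section 2.2]. The implicit recurrence $(*)$ appears in many later works, for example [5,9]. The following three treatments are the most relevant here.

- Bento, Mordukhovich, Mota and Nesterov [3, Theorem 2] use the two-case argument associated with Attouch and Bolte [1]. They compare with an integral when consecutive terms are close, and argue separately when they are not.
- Wei, Lee, Zhang and Luo [13, Lemma 12] avoid cases. For a small initial term, they first convert $(*)$ into an explicit recurrence with constant $c/2$, and then solve that recurrence.
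- Liao and Zheng [6, Lemma 9] come closest to our argument. They bound the increments of $f_k^{-p}$ directly, and the first inequality in (11) below is also their starting point. They go on to nonasymptotic bounds through further estimates, among them a concavity inequality, for $\gamma\le2$. That range does not cover the theorem: the applications in [11] with $\alpha=4$ have $\gamma>2$ whenever $\beta>1$.

Our proof rests on two observations. First, the error bound needs to be applied only at the point attaining the minimum in (4). This gives $f_k\to0$ and $(*)$ together, with no subsequence and no alternatives. Second, the theorem concerns only large $k$, so all that is needed to solve $(*)$ is the slope of $(1+t)^{-p}$ at $t=0$. No ratio bound, explicit recurrence, integral comparison or restriction on $\gamma$ enters.

Linearizing the increments of a reciprocal power is an old device in the asymptotics of iterations; see de Bruijn [4, Chapter 8] and, for a related analysis of the proximal point method, Bauschke, Dao, Noll and Phan [2]. We claim no novelty for the device. Our contribution is the resulting proof of the whole theorem.

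Section 2 contains the theorem and its complete proof. Section 3, on which the proof does not depend, quantifies the starting index and shows that the constant is optimal.

## 2. Convergence rate estimate

We state the theorem with a free parameter $\theta\in(0,1)$. For $\tau\in(0,1)$, the choice

$$\theta=\frac{\tau^{\alpha\beta/2}}{1+\tau}\in(0,1/2)$$

gives exactly [11, Theorem 1].

**Theorem 1.** *In the setting of Section 1, let $\{x^k\}$ be generated by* (1) *and let* (3)–(5) *hold. Assume that $c_1$ is independent of $M$, or that $\{x^k\}$ is bounded. In either case, fix $c_1$ so that* (3) *holds at every iterate. Then $f(x^k)\to0$.*

*If $\alpha=2$ and $\beta=1$, there is $k_0$ such that for all $k\ge k_0$*

$$f(x^{k+1})\le(1+c)^{-1}f(x^k). \tag{6}$$

*If $\alpha>2$ or $\beta>1$, then for every $\theta\in(0,1)$ there is $k_0$ such that for all $k\ge k_0$*

$$f(x^k)\le f(x^{k_0})\bigl(1+(k-k_0)\Delta\bigr)^{-1/p},\qquad \Delta=\theta\,p\,c\,f(x^{k_0})^{p}. \tag{7}$$

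*Proof.* Let $r_k=\min\{R(x^k),R(x^{k+1})\}$. By (3) and (4),

$$f_k-f_{k+1}\ge c_1c_2^\alpha r_k^\alpha . \tag{8}$$

Thus the nonnegative sequence $\{f_k\}$ is nonincreasing, so it converges and $r_k\to0$. Once $r_k\le\delta$, the bound (5) applies at whichever of $x^k,x^{k+1}$ attains $r_k$, and $f\ge f_{k+1}$ at both points. Hence $r_k^{2/\beta}\ge c_3f_{k+1}$ for all large $k$. This shows that $f_k\to0$, and it turns (8) into

$$f_k\ge f_{k+1}+cf_{k+1}^\gamma . \tag{9}$$

For $\gamma=1$ this is (6).

Let $\gamma>1$. The derivative of $(1+t)^{-p}$ at $t=0$ is $-p<-\theta p$, so

$$(1+t)^{-p}\le1-\theta pt\quad\text{for all sufficiently small }t\ge0. \tag{10}$$

Since $f_k\to0$, there is $k_0$ such that, for every $k\ge k_0$, both (9) and (10) with $t=cf_{k+1}^p$ hold. For such $k$, provided $f_{k+1}>0$, they give

$$f_k^{-p}\le f_{k+1}^{-p}\bigl(1+cf_{k+1}^p\bigr)^{-p}\le f_{k+1}^{-p}-\theta pc. \tag{11}$$

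Now let $k\ge k_0$. If $f_k=0$, then (7) is trivial. Otherwise all earlier terms are positive, and summing (11) gives $f_k^{-p}\ge f_{k_0}^{-p}+(k-k_0)\theta pc$, which is (7). ∎

## 3. The starting index and the constant

The index $k_0$ in (7) can be computed from the data by making the words "large" and "small" in the proof explicit.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\gamma>1$ and $\theta\in(0,1)$, and set*

$$\varepsilon=c_1c_2^\alpha\delta^\alpha,\qquad \eta=\min\left\{\varepsilon,\ \Bigl(\frac{1-\theta}{\theta\gamma c}\Bigr)^{1/p}\right\}.$$

*Then* (7) *holds for every $k_0$ with $f_{k_0}\le\eta$, and in particular for every $k_0\ge f_0/\min\{\varepsilon,c\eta^\gamma\}$.*

*Proof.* Suppose $f_{k_0}\le\eta$ and $k\ge k_0$. Then $f_k-f_{k+1}\le\varepsilon$, so $r_k\le\delta$ by (8), and (9) holds. Bernoulli's inequality $(1+t)^\gamma\ge1+\gamma t$ gives

$$(1+t)^{-p}\le\frac{1+t}{1+\gamma t}=1-\frac{pt}{1+\gamma t}\qquad(t\ge0).$$

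Hence (10) holds for $0\le t\le(1-\theta)/(\theta\gamma)$, an interval that contains $cf_{k+1}^p$. So $k_0$ has the two properties used in the proof of Theorem 1.

Suppose instead that $f_{k_0}>\eta$. Each of the first $k_0$ steps lowers $f$ by at least $\min\{\varepsilon,c\eta^\gamma\}$, by (8) if $r_k>\delta$ and by (9) otherwise. Therefore $k_0\min\{\varepsilon,c\eta^\gamma\}\le f_0-f_{k_0}<f_0$, which proves the last assertion. ∎

Taking $\theta=1/2$ shows that a single $k_0$ serves for all $\tau\in(0,1)$ in the original statement. The smallness requirement coming from (10) is then $\gamma cf_{k_0}^p\le1$, the same as in [13, Lemma 12].

We next show that conditions (3)–(5) do not allow $\theta=1$.

**Theorem 3.** *Let $\alpha\ge2$ and $\beta\ge1$ satisfy $\gamma>1$, and let $c_1,c_2,c_3>0$. There are a problem and a sequence satisfying the assumptions of Theorem 1 with these constants, for which* (7) *with $\theta=1$ fails whenever $k>k_0\ge0$.*

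*Proof.* Take

$$C=D=\Omega=\Re,\qquad F(x)=\operatorname{sign}(x)|x|^\beta,\qquad f(x)=x^2/c_3 .$$

Then $S=\{0\}$ and $R(x)=|x|^\beta$, so (5) holds with equality. Let $T(x)$ be the unique $y\ge0$ with $f(y)+cf(y)^\gamma=f(x)$, and put

$$T_1(x)=x-c_2R(T(x)),\qquad T_2(x;y)=T(x).$$

Condition (4) is immediate. Condition (3) holds on all of $\Re$, because

$$f(x)-f(T(x))=cf(T(x))^\gamma=c_1c_2^\alpha R(T(x))^\alpha=c_1|x-T_1(x)|^\alpha .$$

For $x^0\ne0$, every $f_k$ is positive and (9) is an equality. Strict convexity gives $(1+t)^{-p}>1-pt$ for $t>0$, so

$$f_k^{-p}=f_{k+1}^{-p}\bigl(1+cf_{k+1}^p\bigr)^{-p}>f_{k+1}^{-p}-pc .$$

Summing yields $f_k^{-p}<f_{k_0}^{-p}+(k-k_0)pc$ for $k>k_0$, which is the negation of (7) with $\theta=1$. ∎

Theorem 3 concerns the class of all methods satisfying (3)–(5). A particular algorithm in that class may converge faster.

## 4. Concluding remarks

The proof in Section 2 consists of one use of the error bound, one derivative and one telescoping sum. It does not use the continuity of $F$, $R$ or $f$. The applications in [11, Section 4] rely on the theorem only through its statement, so wherever its assumptions are verified, the sublinear estimate holds with any $\theta<1$. The error bound in [11, Theorem 2] is a separate result, which we neither use nor reprove.

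## References

1. H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.
2. H.H. Bauschke, M.N. Dao, D. Noll, and H.M. Phan. Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. arXiv:1501.06603, 2015.
3. G.C. Bento, B.S. Mordukhovich, T.S. Mota, and Yu. Nesterov. Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions. arXiv:2407.00812, version of February 2025.
4. N.G. de Bruijn. *Asymptotic Methods in Analysis.* North-Holland, Amsterdam, 1958.
5. G. Li and B.S. Mordukhovich. Hölder metric subregularity with applications to proximal point method. *SIAM Journal on Optimization*, 22:1655–1684, 2012.
6. F.-Y. Liao and Y. Zheng. Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806, 2026.
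7. Z.-Q. Luo. New error bounds and their applications to convergence analysis of iterative algorithms. *Mathematical Programming*, 88:341–355, 2000.
8. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.
9. Yu. Nesterov. Inexact basic tensor methods for some classes of convex optimization problems. *Optimization Methods and Software*, 37:878–906, 2022.
10. B.T. Polyak. *Introduction to Optimization.* Optimization Software, New York, 1987.
11. M.V. Solodov. Convergence rate analysis of iterative algorithms for solving variational inequality problems. *Mathematical Programming*, 96:513–528, 2003.
12. P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60:237–252, 1995.
13. C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. arXiv:2006.09517, 2020.
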